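\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bt}{\boldsymbol{t}}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\begin{document}

\title{Solving Stochastic Constraints without Smoothness, at a Rate Independent of the Noise Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Solving Stochastic Constraints without Smoothness}
\institute{}
\maketitle

\begin{abstract}
A stochastic constraint is a polynomial formula in $n$ parameters and $m$ random variables. Solving it means choosing parameters that maximize its satisfaction probability and proving a bound on that probability. Li, Wu, Xia, Yang and Zhan gave a high-probability guarantee for this task which needs a smooth interior optimum and a random start close to it. We remove both requirements and bound the whole running time, certification included. Fix the numbers of variables and atoms and the degree. For independent noise with arbitrary bounded densities, we compute in time $\epsilon^{-\max\{n,4\}-\eta}\log(1/\delta)$, for any $\eta>0$, a lower bound that is always valid and is within $\epsilon$ of the optimum with probability $1-\delta$. A deterministic variant encloses the optimum from both sides in time $\epsilon^{-n-3-\eta}$. Neither exponent depends on $m$. For dependent noise the first exponent becomes $\max\{n,2,m-1\}$, and we prove that the term $m-1$ is unavoidable. Every absolutely continuous law is covered, with the gap measured by its modulus of absolute continuity.
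\end{abstract}

\section{Introduction}

A design that must work under uncertainty is often specified by a formula $\varphi(\bx,\by)$ over the reals. The designer chooses $\bx\in D\subseteq\R^n$, and $\by\in\R^m$ is random. One wants parameters whose satisfaction probability $V(\bx)$ is close to the supremum $V^*$. In verification one also wants a \emph{certified} bound $l\le V(\bx)$, that is, a bound that holds on every run of the solver.

Li et al.~\cite{Li} combine restarted stochastic gradient descent with interval arithmetic. Their main theorem assumes that $D$ is compact and that $\nabla V$ is Lipschitz on an open neighbourhood $U\subset D$ of a maximizer. It states that after $M$ restarts of $K$ steps each,
\begin{equation}\label{eq:old}
\mathbb P\bigl(V^*-l<\epsilon_0+\epsilon\operatorname{diam}D\bigr)\ge(1-e^{-qM})(1-C_1\rho_1^K-C_2\rho_2^K).
\end{equation}
Here $\epsilon_0$ is the interval precision, $q$ is the probability of starting in $U$, and the other constants depend on the instance.

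This leaves three difficulties. First, smoothness fails in simple cases: with $y$ uniform on $(0,1)$, the constraint $x\le y\le x+1$ has $V(x)=1-|x|$ on $[-1,1]$. Second, a useful start can be exponentially unlikely: for $y\le1-4^Lx^2$, the function $V$ vanishes outside an interval of length $2^{1-L}$. Third, \eqref{eq:old} does not count the cost of certification, and covering the satisfying set by boxes can take $\epsilon_0^{-(m-1)}$ of them.

In this work we resolve all three (Theorem~\ref{thm:main}). We make no assumption on the regularity of $V$ or on attainment of the supremum, and nothing like $q$ appears. The domain is given by polynomial inequalities and need not be compact. For a bounded density, the running time is polynomial in the bit length of the coefficients, and its exponent in $1/\epsilon$ is as follows, up to an arbitrarily small excess.

\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
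\toprule
Noise & Certified lower bound, & Certified lower and upper\\
 & tight with high probability & bounds, deterministic\\
\midrule
independent & $\max\{n,4\}$ & $n+3$\\
arbitrary & $\max\{n,2,m-1\}$ & $n+m-1$\\
\bottomrule
\end{tabular}
\end{center}

The main new ingredient is the certificate behind the first row (Theorem~\ref{thm:int}). We integrate one random variable at a time, and represent the partial integral as an average of few slices of the satisfying set. The error is measured in $L^2$ of Lebesgue measure on the remaining variables. Inner products of slices are then ordinary volumes, which can be computed accurately at almost no cost. The densities act as contractions, so errors add up instead of multiplying, however rough the densities are.

The constants depend on the dimensions, the degree and the number of atoms, and they are very large. Our results concern complexity, and we report no experiments.

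\paragraph{Related Work.}
Gao and Fr\"anzle~\cite{GF} solve continuous stochastic SMT problems by interval methods. Moment relaxations also give valid bounds~\cite{JAL}; convergence rates for this hierarchy are studied in~\cite{STL}, and the size of a relaxation is a power of its order that grows with the number of variables. Lairez, Mezzarobba and Safey El Din~\cite{LMS} compute the volume of one fixed semialgebraic set in time almost linear in the number of digits. Their method does not address parameters to be optimized or densities given by an oracle.

Without certification, it is classical that smoothness is unnecessary: $O(\epsilon^{-2})$ samples approximate $V$ uniformly~\cite{KM,Koi}. For halfspaces, Matheny and Phillips~\cite{MP} find a near-optimal range in time close to $\epsilon^{-n}$. Our search follows their multilevel pattern, which is also that of multilevel Monte Carlo~\cite{Gil}. We replace their hyperplane cuttings by a hierarchy built from the Yomdin--Gromov lemma~\cite{Gro,PW,Yom}. Sampling alone yields confidence statements, which may be wrong on a given run.

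Deterministic approximate counting is known for functions of halfspaces under product laws~\cite{GOWZ}. Under Boolean or Gaussian laws it is known for one polynomial inequality~\cite{DS} and for several quadratic ones~\cite{DDS}. These results restrict the formula or the law, but scale far better in $m$ than our constants do. The merge-and-halve construction of $\epsilon$-approximations~\cite{CM} applies to general formulas, with an exponent that grows with the dimension. Our certificate borrows halving from there, greedy balancing in a Hilbert space from kernel herding and coresets~\cite{CWS,KL}, and stagewise compression from sequential herding~\cite{LLB}. We know of no earlier algorithm that certifies general polynomial formulas under arbitrary bounded product densities with an exponent independent of $m$.

\paragraph{Paper Organization.}
Section~\ref{sec:pre} fixes the model. Section~\ref{sec:cert} treats a single parameter, and Section~\ref{sec:search} builds the search and the algorithm. Section~\ref{sec:main} proves the main theorem, Section~\ref{sec:hard} gives hard instances, and Section~\ref{sec:end} concludes. Technical proofs are in the appendices.

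\section{Preliminaries}\label{sec:pre}

\paragraph{Basic Notations.}
Let $\Omega=(0,1)^m$ and let $\lambda$ be Lebesgue measure. For $E\subseteq\Omega$, the set $E^\alpha$ consists of the points of $\Omega$ within maximum-norm distance $\alpha$ of some point of $E$. The \emph{$N$-grid} partitions $\Omega$ into half-open cubes of side $1/N$, called \emph{cells}. A \emph{step function} is constant on each cell. A \emph{family} $\{E_a\}$ consists of the fibres of a set defined by a first-order formula over the reals with rational coefficients.

\paragraph{Problem Formulation.}
Let $n,m\ge1$ and let $\mu$ be the law of $\by$. Put
\[
S(\bx)=\{\by:\varphi(\bx,\by)\},\qquad V(\bx)=\mu(S(\bx)),\qquad V^*=\sup_{\bx\in D}V(\bx).
\]

\begin{assumption}\label{a:input}
The nonempty domain $D$ and the constraint $\varphi$ are Boolean combinations of at most $s$ polynomial inequalities of degree at most $d$. The coefficients are rationals of at most $L$ bits.
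\end{assumption}

\begin{assumption}\label{a:law}
The law $\mu$ has a density $f$. Given a possibly unbounded box $I$ with rational endpoints and a tolerance $\zeta$, an oracle returns a dyadic number $\hat\mu(I)\ge0$ of $O(\log(1/\zeta))$ bits with $\mu(I)-\zeta\le\hat\mu(I)\le\mu(I)$. Equal queries receive equal answers.
\end{assumption}

Assumption~\ref{a:law} is the assumption on the law in~\cite{Li}. That paper leaves the representation of $D$ open, and we need it to be semialgebraic. Atoms that do not involve $\by$ are allowed, so $V$ may be discontinuous.

\begin{remark}\label{rem:cube}
We assume from now on that $\mu$ lives on $\Omega$ and that $S(\bx)\subseteq\Omega$. This is achieved by substituting $\psi(t)=1/(1-t)-1/t$ in each coordinate and clearing denominators. The substitution preserves boxes, independence and both assumptions. Since $\psi'\le2\psi^2+9$, a density bounded by a multiple of $\prod_i(1+y_i^2)^{-1}$ becomes a bounded density on $\Omega$. This covers uniform, normal and exponential laws. We also add the centre of $\Omega$ to every $S(\bx)$, which makes it nonempty and does not change $V$.
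\end{remark}

The \emph{modulus of absolute continuity} of $\mu$ is
\[
\omega(\theta)=\sup\Bigl\{\int h\,d\mu:\ 0\le h\le1,\ \int h\,d\lambda\le\theta\Bigr\},\qquad0<\theta\le1 .
\]
It satisfies $\theta\le\omega(\theta)\le1$, and $\omega(\theta)\le\|f\|_p\,\theta^{1-1/p}$ for $1<p\le\infty$. Also $\omega(\theta)\le A\theta+\int(f-A)_+$ for every $A>0$, so $\omega(\theta)\to0$ as $\theta\to0$. Our algorithms do not need to know $\omega$.

\paragraph{Cost Model.}
The tuple $(n,m,s,d)$ is the \emph{format}. The algorithms take a \emph{resolution} $\theta\in\{\frac12,\frac14,\dots\}$. Time counts bit operations, and an oracle call costs the length of its query and answer. A bound $O^*(T)$ means that, for every $\eta>0$, the procedure can be set up so that the quantity is at most $CL^c\,T\theta^{-\eta}$. Here $c$ depends only on the format, and $C$ only on the format and $\eta$. Constants in $O(\cdot)$, and constants written $C$, may also depend on the format and $\eta$. They never depend on the coefficients or on $\mu$.

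We regard the coefficients as further parameters. The sets $S(\bx)$ of a given format then belong to finitely many families.

\paragraph{Semialgebraic Tools.}
We use three standard facts.
\begin{description}
\item[(F1)] The members of a family meet axis-parallel lines in a bounded number of intervals. If $h(a,t)$ is semialgebraic and $k\ge1$, there are semialgebraic functions $0=b_0(a)\le\dots\le b_I(a)=1$ such that $h(a,\cdot)$ is $C^k$ and $|\partial_t^kh(a,\cdot)|$ is monotone on each interval $(b_{i-1}(a),b_i(a))$~\cite{vdD}.
\item[(F2)] Sentences over the reals can be decided, and an algebraic point found in each realizable sign condition, in time polynomial in the number, degree and bit length of the polynomials. The exponent depends only on the number of variables. Moreover, $M$ polynomials of bounded degree realize $O(M^n)$ sign conditions on $\R^n$~\cite{BPR}.
\item[(F3)] Let $\{E_a\}$ be a family of nonempty subsets of $\Omega$ and let $k\ge1$. There are finitely many semialgebraic maps $\phi_i(a,\bt)$, $\bt\in\Omega$, with $E_a=\bigcup_i\phi_i(a,\Omega)$. Each $\phi_i(a,\cdot)$ is $C^k$, and its partial derivatives of order at most $k$ are bounded by $1$~\cite[Cor.~5.2]{PW}. (We pad charts of lower dimension with dummy variables.)
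\end{description}
The required properties of the objects in (F1) and (F3) are first-order. By Tarski's theorem these objects can therefore be defined over $\mathbb Q$, found by enumeration, and written without quantifiers. This precomputation depends only on the format and $\eta$.

Call a parameter \emph{short} if it has description length $O^*(1)$ and at most $2n$ irrational coordinates, each given by an integer polynomial and an isolating interval. By (F2) and bisection, a fixed bounded semialgebraic function can be evaluated at a short parameter to $O(\log(1/\theta))$ bits in time $O^*(1)$. Rational coordinates are substituted first, so the exponent from (F2) depends only on $n$, and in particular not on $k$.

\section{Proving Bounds via Balanced Slices}\label{sec:cert}

In this section we bound the probability of one set. Throughout, $\{E_a\}$ is a fixed family of subsets of $\Omega$, the parameter $a$ is short, and the grid size $N=O(1/\theta)$ is a power of two.

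\paragraph{Lebesgue Volumes.}
We start with three facts that do not involve $\mu$. They are proved in Appendix~\ref{app:vol}.

\begin{lemma}\label{lem:nbhd}
For all parameters $a$, short or not, and all $\alpha>0$, we have $\lambda(E_a^\alpha\setminus E_a)\le C\alpha$.
\end{lemma}

\begin{lemma}\label{lem:col}
The union of the cells contained in $E_a$ can be written as a disjoint union of $O(N^{m-1})$ boxes in time $O^*(\theta^{-(m-1)})$. The same holds for the union of the cells that meet $E_a$.
\end{lemma}

\begin{lemma}\label{lem:vol}
Let $1/\zeta=O(\theta^{-c})$, where $c$ depends only on the format. Then $\lambda(E_a)$ can be computed deterministically within $\zeta$ in time $O^*(1)$.
\end{lemma}

\paragraph{Rough Product Weights.}
Lemma~\ref{lem:vol} rests on high-order quadrature, which is of no use against a rough density. The next theorem transfers it to such densities. Its cost decreases with the volume of the set, which the search will exploit.

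\begin{theorem}[Certified Integration]\label{thm:int}
Let $w_1,\dots,w_m:(0,1)\to[0,1]$ be step functions with dyadic values of $O(\log(1/\theta))$ bits. Let $\xi\le\rho\le1$ be given, with $1/\xi=O^*(1/\theta)$ and $\lambda(E_a)\le\rho$. Then
\[
\int_{E_a}w_1(y_1)\cdots w_m(y_m)\,d\by
\]
can be computed deterministically within $\xi$ in time $O^*(\rho\,\theta^{-4})$.
\end{theorem}

\begin{proof}
Write $E=E_a$, and let $\kappa\ge1$ be the bound from (F1) on the number of intervals in which $E$ meets an axis-parallel line. Let $P=2^\ell$ be the least power of two with $P\ge2m\kappa/\xi$. Put $\gamma=\xi/(2m\ell)$, and let $r$ be the least power of two with $r\ge2\rho/\gamma^2$.

\textbf{Step 1: Quantiles.}
Let $W_i(t)=\int_0^tw_i$. For $1\le\nu\le P$, let $t_{i,\nu}$ be the least solution of $W_i(t)=(\nu-\frac12)/P$ if $(\nu-\frac12)/P<W_i(1)$. Otherwise let $t_{i,\nu}$ be a null symbol $\bot$. The non-null values are rational and increase with $\nu$. For any interval $I$, the image $W_i(I)$ has length $\int_Iw_i$. Counting the points $(\nu-\frac12)/P$ in its interior and in its closure gives
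\begin{equation}\label{eq:quant}
\Bigl|\int_Iw_i-\frac1P\,\#\{\nu:t_{i,\nu}\in I\}\Bigr|\le\frac1P .
\end{equation}

\textbf{Step 2: The Invariant.}
A \emph{prefix} $\bp$ of length $i$ is a tuple of values for $y_1,\dots,y_i$. Its \emph{slice} is the function $e_{\bp}(\bz)=\mathbf 1_E(\bp,\bz)$ on $(0,1)^{m-i}$, taken to be zero if $\bp$ contains $\bot$. Norms refer to Lebesgue measure on $(0,1)^{m-i}$, which for $i=m$ is a point of mass one. Define
\[
(T_iF)(\bz)=\int_0^1F(t,\bz)w_i(t)\,dt,\qquad F_0=\mathbf 1_E,\qquad F_i=T_iF_{i-1}.
\]
Since $0\le w_i\le1$, the operator $T_i$ is a contraction in $L^1$ and in $L^2$. Hence $\|F_i\|_1\le\rho$. The number $F_m$ is the integral we want.

We construct lists $\mathcal U_i$ of $r$ prefixes of length $i$, repetitions allowed, whose average slice $\hat F_i$ satisfies
\begin{equation}\label{eq:inv}
\|\hat F_i-F_i\|_2\le i\xi/m .
\end{equation}
The list $\mathcal U_0$ consists of $r$ empty prefixes. The output is $\hat F_m$, the fraction of the entries of $\mathcal U_m$ that lie in $E$.

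Given $\mathcal U_{i-1}$, replace each entry $\bp$ by the \emph{row} $(\bp,t_{i,1}),\dots,(\bp,t_{i,P})$. By \eqref{eq:quant}, the average of these $rP$ slices differs pointwise from $T_i\hat F_{i-1}$ by at most $\kappa/P\le\xi/(2m)$. By contraction, it is within $(i-\frac12)\xi/m$ of $F_i$ in $L^2$. We now perform $\ell$ rounds, each of which halves every row and moves the average by at most $\gamma$ in $L^2$. As $\ell\gamma=\xi/(2m)$, the $r$ survivors satisfy \eqref{eq:inv}.

\textbf{Step 3: One Round.}
Suppose that the rows have length $2P'$. In each row, pair the first entry with the second, the third with the fourth, and so on. We keep one entry of each pair and preserve the order. Let $\Delta_1,\dots,\Delta_{rP'}$ be the differences of the paired slices, and encode the choices by signs $\sigma_j$. The average then moves by $(2rP')^{-1}\sum_j\sigma_j\Delta_j$. We claim that
\begin{equation}\label{eq:beta}
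\beta:=\frac1{rP'}\sum_j\|\Delta_j\|_2^2\le\min\{4\rho,\ 2\kappa/P'\}.
\end{equation}
The current average is within $\xi$ of $F_i$ in $L^2$, so its $L^1$ norm is at most $\rho+\xi\le2\rho$. Slices take values in $\{0,1\}$, so $\|\Delta_j\|_2^2$ is at most the sum of the $L^1$ norms of its two slices. This gives the first bound. For the second, fix $\bz$. The values of the slices along a row contain at most $\kappa$ runs of ones, so at most $2\kappa$ pairs of that row disagree at $\bz$. Integrating over $\bz$ proves \eqref{eq:beta}.

Let $b$ be the smaller of $r$ and the least integer power of two that is at least $\max\{1,\kappa/(P'\gamma^2)\}$. In either case \eqref{eq:beta} gives $\beta/b\le2\gamma^2$. Divide the $\Delta_j$ arbitrarily into $rP'/b$ blocks of size $b$.

The inner product of two slices is the volume of
\[
\{\bz:(\bp,\bz)\in E\text{ and }(\bp',\bz)\in E\},
\]
which is a member of a fixed family. We compute it within $\zeta=\gamma^2/2$ by Lemma~\ref{lem:vol}, or by membership tests if $i=m$. This gives each $\langle\Delta_{j'},\Delta_j\rangle$ within $4\zeta$. Inside a block, choose the signs in order, so that the computed value of $\sigma_j\sum_{j'<j}\sigma_{j'}\langle\Delta_{j'},\Delta_j\rangle$ is never positive. Expanding the square yields
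\[
\Bigl\|\sum_{j\in\text{block}}\sigma_j\Delta_j\Bigr\|_2^2\le\sum_{j\in\text{block}}\|\Delta_j\|_2^2+4b^2\zeta .
\]
By Cauchy--Schwarz over the blocks,
\[
\Bigl\|\frac1{2rP'}\sum_j\sigma_j\Delta_j\Bigr\|_2^2\le\frac{1}{4(rP')^2}\cdot\frac{rP'}{b}\bigl(rP'\beta+4rP'b\,\zeta\bigr)=\frac{\beta}{4b}+\zeta\le\gamma^2 .
\]

\textbf{Step 4: Cost.}
A round computes $O(rP'b)$ volumes. We have $r=O(\rho\gamma^{-2})$ and $P'b\le P'+2\kappa/\gamma^2=O(\gamma^{-2})$. There are $m\ell$ rounds, each volume costs $O^*(1)$, and $1/\gamma=O^*(1/\theta)$. The total is $O^*(\rho\theta^{-4})$, which also covers Step 1.\qed
\end{proof}

\section{Improving Bounds by Multilevel Search}\label{sec:search}

We now search over $D$. We arrange candidates in a tree in which adjacent candidates have nearly the same satisfying set, and we estimate only the differences along edges. The three lemmas of this section are proved in Appendix~\ref{app:search}.

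\subsection{A Tree of Candidates}

\begin{lemma}\label{lem:tree}
Let $2^J=O(1/\theta)$. In deterministic time $O^*(\theta^{-n})$ one can build a tree of depth $J$ with $O^*(2^{nj})$ nodes at depth $j$. Each node $v$ carries a short point $\bx_v\in D$. For a constant $C_0$ independent of $J$:
\begin{enumerate}
\item if $v$ has depth $j$ and parent $v'$, then $\lambda(S(\bx_v)\,\triangle\,S(\bx_{v'}))\le C_02^{-j}$;
\item for every $\bx\in D$ there is a leaf $v$ with $S(\bx)\subseteq S(\bx_v)^{\alpha}$, where $\alpha=C_02^{-J}$.
\end{enumerate}
\end{lemma}

Let $S^-(\bx)$ be the union of the cells contained in $S(\bx)$, and $S^+(\bx)$ the union of the cells that meet $S(\bx)^\alpha$. Then $S^+(\bx)\subseteq S(\bx)^{\alpha+1/N}$, and every point of $S(\bx)\setminus S^-(\bx)$ is within $1/N$ of $\Omega\setminus S(\bx)$. Apply Lemma~\ref{lem:nbhd} to $S(\bx)$ and to its complement. It follows that we can fix $N$ and $2^J$, both $O(1/\theta)$, such that
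\begin{equation}\label{eq:gap}
\lambda\bigl(S^+(\bx)\setminus S^-(\bx)\bigr)\le\theta_1:=2^{-m-3}\theta\qquad\text{for all }\bx\in D .
\end{equation}
The second property of the tree gives
\begin{equation}\label{eq:cover}
V^*\le\max_{v\text{ leaf}}\mu(S^+(\bx_v)).
\end{equation}

\subsection{Bounded Weights and Their Estimation}

Let $\bar f$ be the step function obtained by averaging $f$ over each cell. It may be large, so we truncate it.

\begin{lemma}\label{lem:minor}
Let $A\in\{1,2,4,\dots,1/\theta\}$ and $B=2^mA$. There is a step function $g$ with $0\le g\le\min\{\bar f,B\}$ that can be evaluated in time $O^*(1)$. Its defect $\tau=1-\int g$ is at most $2\omega(\theta)$ whenever $A\ge\omega(\theta)/\theta$.

If the $y_i$ are independent, $g$ can be chosen so that $g/B$ is a sum of $O(\log^m(1/\theta))$ products of the kind in Theorem~\ref{thm:int}. These products and the exact value of $\tau$ are computed in time $O^*(1/\theta)$, from $mN$ oracle calls that do not depend on $A$.
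\end{lemma}

Put $G(\bx)=\int_{S(\bx)}g$. On unions of cells $\mu$ agrees with $\bar f\,d\lambda$. Also $\bar f-g$ is nonnegative with integral $\tau$. So \eqref{eq:gap} gives
\begin{equation}\label{eq:sand}
G(\bx)-B\theta_1\le\mu(S^-(\bx))\le V(\bx)\le\mu(S^+(\bx))\le G(\bx)+B\theta_1+\tau .
\end{equation}

The search itself need not be certified, so it may use sampling. Independence is not needed for this.

\begin{lemma}\label{lem:mc}
Let $w:\Omega\to[0,1]$ be a step function that can be evaluated in time $O^*(1)$. Let $E_a$, $\xi$ and $\rho$ be as in Theorem~\ref{thm:int}. Then $\int_{E_a}w$ can be estimated within $\xi$, with probability at least $1-\delta'$, in time $O^*\bigl((\rho/\theta)^2\log(2/\delta')\bigr)$.
\end{lemma}

\subsection{The Solving Algorithm}\label{sec:alg}

Build the tree. Then perform the following steps for each $A\in\{1,2,4,\dots,1/\theta\}$, with $g$, $B$, $\tau$ and $G$ as above.
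\begin{enumerate}
\item \emph{Estimate.} Estimate $G$ at the root. For each node $v$ with parent $v'$, estimate the two integrals in
\[
G(\bx_v)-G(\bx_{v'})=\int_{S(\bx_v)\setminus S(\bx_{v'})}g-\int_{S(\bx_{v'})\setminus S(\bx_v)}g .
\]
Use Lemma~\ref{lem:mc} with $w=g/B$ and $\xi=\theta_1/(2J+1)$. Add the estimates along paths to obtain a value $\tilde G(\bx_v)$ at each leaf.
\item \emph{Select.} Let $\bx_A$ be a leaf point with the largest $\tilde G$.
\item \emph{Certify.} For independent noise, compute $G(\bx_A)$ within $B\theta_1$ by Theorem~\ref{thm:int}, and subtract $2B\theta_1$ to obtain $l_A$. Otherwise, let $l_A$ be the sum of $\hat\mu$ over the boxes of $S^-(\bx_A)$ from Lemma~\ref{lem:col}, with tolerances that add up to at most $\theta_1$.
\end{enumerate}
Return the largest $l_A$ as $l$, and the corresponding point as $\bx^+$.

\section{Convergence and Complexity Analysis}\label{sec:main}

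\begin{theorem}[Main Theorem]\label{thm:main}
Under Assumptions~\ref{a:input} and~\ref{a:law}, the following hold for every resolution $\theta$ and every $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] The algorithm of Section~\ref{sec:alg} returns $\bx^+\in D$ and $l$ with $l\le V(\bx^+)\le V^*$ on every run, and
\[
\mathbb P\bigl(V^*-l\le4\,\omega(\theta)\bigr)\ge1-\delta .
\]
Its running time is $O^*(\theta^{-\max\{n,4\}}\log(2/\delta))$ if the $y_i$ are independent, and $O^*(\theta^{-\max\{n,2,m-1\}}\log(2/\delta))$ in general.
\item[(b)] A deterministic algorithm returns $\bx^+\in D$, $l$ and $u$ with
\[
l\le V(\bx^+)\le V^*\le u\le l+3\,\omega(\theta).
\]
Its running time is $O^*(\theta^{-n-3})$ if the $y_i$ are independent, and $O^*(\theta^{-n-m+1})$ in general.
\end{enumerate}
For independent noise, both algorithms make only $O(1/\theta)$ oracle calls.
\end{theorem}

\begin{proof}
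Write $\omega=\omega(\theta)$, and let $A^*$ be the least power of two that is at least $\omega/\theta$. Since $\theta\le\omega\le1$, this value is among those tried, and $A^*<2\omega/\theta$. For $A=A^*$ we therefore have
\begin{equation}\label{eq:good}
B\theta_1=A^*\theta/8\le\omega/4,\qquad\tau\le2\omega .
\end{equation}
By Lemma~\ref{lem:tree}, the sets integrated at depth $j$ have volume at most
\[
\rho_j=\min\{1,\max\{\xi,C_02^{-j}\}\}=O(2^{-j}).
\]
They belong to a fixed family and have short parameters.

\textbf{Part (a).}
Certification is deterministic. By \eqref{eq:sand}, both of its variants give
\begin{equation}\label{eq:lA}
G(\bx_A)-3B\theta_1\le l_A\le V(\bx_A),
\end{equation}
whichever leaf was selected. So the output is always valid.

Take $\delta'$ to be $\delta$ divided by twice the number of nodes. With probability at least $1-\delta$, all estimates for $A=A^*$ succeed. A path uses at most $2J+1$ of them, so then $|\tilde G-G|\le B\theta_1$ at every leaf. From \eqref{eq:cover}, \eqref{eq:sand}, \eqref{eq:lA} and \eqref{eq:good},
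\[
V^*\le\max_{v\text{ leaf}}G(\bx_v)+B\theta_1+\tau\le G(\bx_A)+3B\theta_1+\tau\le l_A+6B\theta_1+\tau\le l+4\omega .
\]
There are $O(\log(1/\theta))$ values of $A$. For each, the estimates cost
\[
\sum_{j\le J}O^*\bigl(2^{nj}\,2^{-2j}\theta^{-2}\log(2/\delta)\bigr)=O^*\bigl(\theta^{-\max\{n,2\}}\log(2/\delta)\bigr).
\]
The certificate costs $O^*(\theta^{-4})$ for independent noise and $O^*(\theta^{-(m-1)})$ otherwise. The tree costs $O^*(\theta^{-n})$.

\textbf{Part (b), independent noise.}
In the estimation step, apply Theorem~\ref{thm:int} to each product in $g/B$ in place of Lemma~\ref{lem:mc}, dividing $\xi$ by the number of products. Now $|\tilde G-G|\le B\theta_1$ holds with certainty at every leaf, for every $A$. Put
\[
l_A=\tilde G(\bx_A)-2B\theta_1,\qquad u_A=\tilde G(\bx_A)+2B\theta_1+\tau .
\]
By \eqref{eq:cover} and \eqref{eq:sand}, $l_A\le V(\bx_A)\le V^*\le u_A$. Return the largest $l_A$ with its point, and the smallest $u_A$. By \eqref{eq:good}, their difference is at most $4B\theta_1+\tau\le3\omega$, evaluated at $A^*$. The cost is $\sum_{j\le J}O^*(2^{nj}2^{-j}\theta^{-4})=O^*(\theta^{-n-3})$.

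\textbf{Part (b), general noise.}
At each leaf use Lemma~\ref{lem:col} and the oracle to compute $l_v\le\mu(S^-(\bx_v))$ and $u_v\ge\mu(S^+(\bx_v))$, each with error at most $\theta$. By \eqref{eq:gap}, $u_v-l_v\le\omega+2\theta\le3\omega$. Return the largest $l_v$ with its point, and the largest $u_v$, which bounds $V^*$ by \eqref{eq:cover}. There are $O^*(\theta^{-n})$ leaves, and each costs $O^*(\theta^{-(m-1)})$.\qed
\end{proof}

The theorem has the following consequences.
\begin{itemize}
\item \textbf{Bounded densities.} If $f\le F$, take the largest resolution $\theta\le\epsilon/(4F)$. The gap is then at most $\epsilon$, and the running times are the powers of $F/\epsilon$ tabulated in the introduction. For $f\in L^p$, the exponents in $1/\epsilon$ are multiplied by $p/(p-1)$.
\item \textbf{Arbitrary densities.} Halving $\theta$ in part (b) until $u-l\le\epsilon$ terminates for every law in Assumption~\ref{a:law}. So the guarantee \eqref{eq:old} is replaced by one that holds with probability one, needs no smoothness, and can be read off the output.
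\item \textbf{Irregular objectives.} The benchmarks $\Phi_3$ and $\Phi_4$ of~\cite{Li}, which that paper notes may lie outside its theory, satisfy our assumptions.
\end{itemize}

\section{Hard Instances}\label{sec:hard}

Two features of the exponents cannot be removed: their dependence on $m$ for dependent noise, and their dependence on $n$. Both results are proved in Appendix~\ref{app:hard}.

\begin{theorem}[Dependent Noise]\label{thm:dep}
Let $m\ge2$, and let $\varphi$ be $y_1+\dots+y_m\le1$. Consider a randomized algorithm with access to exact box masses and to samples. Suppose that its output satisfies $l\le V^*$ almost surely for every density on $\Omega$ with values in $[\frac12,\frac32]$. There is $c_m>0$ such that, for all small $\epsilon$ and on the uniform law, almost every run that returns $l\ge V^*-\epsilon$ makes at least $c_m\epsilon^{-(m-1)}$ box queries.
\end{theorem}

Thus, for bounded densities, the general bound in Theorem~\ref{thm:main}(a) has the optimal exponent whenever $m-1\ge\max\{n,2\}$. The lower bound also applies to the algorithm of~\cite{Li}, since that algorithm is sound for every law. It applies already to an instance with independent noise and constant $V$, on which our algorithm needs time $O^*(\epsilon^{-4})$.

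\begin{theorem}[Many Parameters]\label{thm:clique}
Suppose that an algorithm approximates $V^*$ within $\epsilon$ for all linear constraints with independent noise whose marginal densities are at most $2$. Suppose that it runs in time $CL^C\epsilon^{-c}$, where $c$ is absolute and $C$ is a computable function of the format. Then \textsc{Clique} is fixed-parameter tractable, by a randomized algorithm if the given one is randomized.
\end{theorem}

For deterministic algorithms this would mean $\mathrm{FPT}=\mathrm{W}[1]$~\cite{DF}. We do not use the Exponential Time Hypothesis, refutations of which have been announced; see~\cite{ETH}.

\section{Conclusion}\label{sec:end}

Certified solving of stochastic constraints needs neither a smooth objective nor a fortunate start. For independent noise with bounded densities, the exponent of the accuracy is governed by the number of parameters alone. We have not shown that the exponents $\max\{n,4\}$ and $n+3$ are optimal. It also remains open whether the dependence on $\omega$ can be removed for independent noise, and whether the constants can be made small enough for a practical solver.

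\appendix

\section{Proofs in Section~\ref{sec:cert}}\label{app:vol}

\subsection{Proof of Lemma~\ref{lem:nbhd}}
The set $E_a^\alpha$ arises from $E_a$ by $m$ successive thickenings, each along one coordinate. The intermediate sets form families with parameter $(a,\alpha)$, so they meet axis-parallel lines in $O(1)$ intervals. On each line a thickening adds length at most $2\alpha$ per interval. Fubini's theorem gives the bound.\qed

\subsection{Proof of Lemma~\ref{lem:col}}
Fix a cell $Q'$ of the grid in the first $m-1$ coordinates. Consider the real $t$ for which $\Omega\cap(Q'\times[t,t+1/N))$ is contained in $E_a$. These sets of $t$ form a fixed family, with $a$, $1/N$ and the corner of $Q'$ as parameters. Each consists of $O(1)$ intervals, whose endpoints can be located relative to the grid in time $O^*(1)$ by (F2). So the selected cells above $Q'$ form $O(1)$ boxes. There are $N^{m-1}$ choices of $Q'$. Cells that meet $E_a$ are treated in the same way.\qed

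\subsection{Proof of Lemma~\ref{lem:vol}}
We combine a classical graded quadrature rule with the subdivision by monotonicity of derivatives that underlies the Yomdin--Gromov lemma. Fix $k\ge1$. Let $\mathcal H$ be the convex set of $C^k$ functions $h:(0,1)\to[0,1]$ with
\[
|h^{(k)}(t)|\le(2k)^k\min\{t,1-t\}^{-k}.
\]

\textbf{Step 1: One Rule for $\mathcal H$.}
Let $j_0=\lceil\log_2(1/\zeta)\rceil$, and discard the two end intervals of length $2^{-j_0}$. Split the rest into the intervals $[2^{-j-1},2^{-j}]$, $1\le j<j_0$, and their mirror images. Cut each into $R=\lceil\zeta^{-1/k}\rceil$ equal pieces. On each piece, integrate the polynomial that interpolates $h$ at $k$ equally spaced points. A piece has length $2^{-j-1}/R$, and $|h^{(k)}|\le(2k)^k2^{(j+1)k}$ on it. So the interpolation error is $O(R^{-k})=O(\zeta)$. We obtain $O(\zeta^{-1/k}\log(1/\zeta))$ rational nodes $t_\nu$ and weights $c_\nu$ with
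\[
\sum_\nu|c_\nu|=O(1),\qquad\Bigl|\int_0^1h-\sum_\nu c_\nu h(t_\nu)\Bigr|=O(\zeta)\quad\text{for all }h\in\mathcal H .
\]

\textbf{Step 2: Moving a Function into $\mathcal H$.}
Let $h(a,t)\in[0,1]$ be semialgebraic, and take $b_i=b_i(a)$ from (F1). Define
\[
h_i(t)=h\bigl(a,b_{i-1}+t(b_i-b_{i-1})\bigr),\qquad\tilde h(a,t)=\sum_{i:\,b_i>b_{i-1}}(b_i-b_{i-1})\,h_i(t).
\]
Then $\tilde h$ is semialgebraic, and it has the same integral over $t\in(0,1)$ as $h$.

Each $h_i$ in the sum lies in $\mathcal H$. Indeed, let $0<\alpha<\min\{t,1-t\}$. By monotonicity, $|h_i^{(k)}|\ge|h_i^{(k)}(t)|$ on one of $[t-\alpha,t]$ and $[t,t+\alpha]$. The $k$th difference of $h_i$ across that interval, with step $\alpha/k$, has absolute value at most $2^k$. It also equals $(\alpha/k)^kh_i^{(k)}(t')$ for some $t'$ in the interval. Hence $|h_i^{(k)}(t)|\le(2k/\alpha)^k$, and we let $\alpha$ increase to its limit. By convexity, $\tilde h(a,\cdot)\in\mathcal H$.

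\textbf{Step 3: Iteration.}
Apply Step 2 to $\mathbf 1_{E_a}$ in the variable $y_m$, with all other variables as parameters, and then apply the rule of Step 1. Treat the quadrature node as one more parameter, and repeat for $y_{m-1},\dots,y_1$. This yields a single semialgebraic function $H$ with values in $[0,1]$, independent of $\zeta$, such that
\[
\lambda(E_a)=\sum_{\nu_1,\dots,\nu_m}c_{\nu_1}\cdots c_{\nu_m}H(a,t_{\nu_1},\dots,t_{\nu_m})+O(\zeta).
\]
Evaluating each value of $H$ within $\zeta$ adds an error $O(\zeta)$. Dividing $\zeta$ by a constant at the start gives the required accuracy. There are $O(\zeta^{-m/k}\log^m(1/\zeta))$ terms, each of cost $O^*(1)$. Since $k$ can be as large as we like, the total is $O^*(1)$.\qed

\section{Proofs in Section~\ref{sec:search}}\label{app:search}

\subsection{Proof of Lemma~\ref{lem:tree}}
Take charts $\phi_i(\bx,\bt)$ of order $k$ for the sets $S(\bx)$ from (F3). We suppress the coefficients of $\varphi$ in the notation. Divide the chart domain into $R^m$ equal cubes, where $R=\lceil2^{J/k}\rceil$. In each cube place a translate of the same product grid of $k^m$ interior rational nodes. Let $\Sigma(\bx)\in(0,1)^M$ list all coordinates of all charts at all nodes. Then $M=O(2^{Jm/k})$.

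Suppose that $\|\Sigma(\bx)-\Sigma(\bx')\|_\infty\le2^{-j}$ with $j\le J$. On each cube, each coordinate of $\phi_i(\bx,\cdot)-\phi_i(\bx',\cdot)$ is within $O(R^{-k})=O(2^{-J})$ of its Taylor polynomial of degree $k-1$. That polynomial is $O(2^{-j})$ at the nodes. By Lagrange interpolation it is $O(2^{-j})$ on the whole cube, with a constant that does not depend on the size of the cube. The charts cover $S(\bx)$ and $S(\bx')$ exactly, so
\begin{equation}\label{eq:haus}
S(\bx)\subseteq S(\bx')^{C2^{-j}}\quad\text{and}\quad S(\bx')\subseteq S(\bx)^{C2^{-j}}.
\end{equation}
Lemma~\ref{lem:nbhd} then gives $\lambda(S(\bx)\,\triangle\,S(\bx'))=O(2^{-j})$.

The nodes at depth $j$ are the nonempty fibres of the map $\bx\mapsto\lfloor2^j\Sigma(\bx)\rfloor$ on $D$, ordered by inclusion. The root is $D$, and $\bx_v$ is a point of the fibre $v$. A child's point and its parent's point lie in the same fibre of depth $j-1$, and every $\bx\in D$ lies in a fibre of depth $J$. So both properties follow from \eqref{eq:haus} and the volume bound after it.

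Each condition $\Sigma_\nu(\bx)\ge z2^{-j}$, with $z$ an integer, is a Boolean combination of $O(1)$ polynomial inequalities in $\bx$ of bounded degree. Depth $j$ involves $O(M2^j)$ such conditions, so by (F2) it has $O((M2^j)^n)$ nodes. A single node is described by $2M$ conditions together with the description of $D$, and its children by $M$ more. By (F2), the children and their points are found in time $C(MJL)^c$, where $c$ does not depend on $k$. This also bounds the description length of the points. Taking $k$ large makes $M$ and this time $O^*(1)$.\qed

\subsection{Proof of Lemma~\ref{lem:minor}}
First let $A\ge\omega(\theta)/\theta$, and put $X=\{\bar f>A\}$, a union of cells. If $\lambda(X)>\theta$, the function $h=\theta\mathbf 1_X/\lambda(X)$ would have $\int h\,d\lambda=\theta$ and $\int h\,d\mu>A\theta\ge\omega(\theta)$, which is impossible. So $\lambda(X)\le\theta$, and $\int_X\bar f=\mu(X)\le\omega(\theta)$.

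It therefore suffices to construct, for each $A$, a step function $g$ with $0\le g\le\min\{\bar f,B\}$ and with $g\ge\bar f-\theta$ wherever $\bar f\le A$. For $A\ge\omega(\theta)/\theta$, its defect is then at most $\theta+\omega(\theta)\le2\omega(\theta)$.

In general, query a cell $Q$ with tolerance $\theta N^{-m}$, and let $g=\min\{N^m\hat\mu(Q),B\}$ on $Q$.

For independent noise, $\bar f=\prod_i\bar f_i$ with $\bar f_i\le N$. Query the $N$ grid intervals of each marginal with tolerance $\theta/(mN^m)$. This gives step functions $g_i\ge0$ with $0\le\bar f_i-g_i\le\theta/(mN^{m-1})$. Hence $\bar f-\theta\le\prod_ig_i\le\bar f$. For an integer $k$, let $g_{i,k}$ equal $g_i$ where $2^{k-1}<g_i\le2^k$, and zero elsewhere. Only $O(\log(1/\theta))$ of these functions are nonzero. Define
\[
g(\by)=\sum_{2^{k_1+\dots+k_m}\le B}\ \prod_{i=1}^mg_{i,k_i}(y_i).
\]
The terms have disjoint supports, so $g\le B$. On the support of an omitted term, $\bar f\ge\prod_ig_i>2^{-m}B=A$. Thus $g$ has the required properties. Each term of $g/B$ is the product of the functions $2^{-k_i}g_{i,k_i}\le1$ and a constant at most $1$, which we absorb into the first factor. Finally, $\int g$ is a sum of products of one-dimensional sums, and is computed exactly.\qed

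\subsection{Proof of Lemma~\ref{lem:mc}}
List the cells lexicographically as $Q_1,\dots,Q_{N^m}$, and put
\[
\Phi(i)=\lambda\bigl(E_a\cap(Q_1\cup\dots\cup Q_i)\bigr),\qquad\Phi(0)=0 .
\]
The union consists of at most $m$ boxes, so Lemma~\ref{lem:vol} applies to $\Phi(i)$. Let $Z$ be uniform on $(0,\rho)$. Define $X=\rho\,w(Q_i)$ if $\Phi(i-1)<Z\le\Phi(i)$, and $X=0$ if $Z>\Phi(N^m)$. Then $0\le X\le\rho$ and $\mathbb EX=\int_{E_a}w$.

We locate $Z$ by binary search, using $Z$ and the values $\Phi(i)$ to accuracy $\zeta=\xi/(8N^m)$. This takes time $O^*(1)$. All comparisons are correct unless $Z$ is within $2\zeta$ of one of $\Phi(1),\dots,\Phi(N^m)$, an event of probability at most $4\zeta N^m/\rho$. So the computed variable lies in $[0,\rho]$, and its mean is within $4\zeta N^m=\xi/2$ of $\mathbb EX$. By Hoeffding's inequality, the average of $\lceil2(\rho/\xi)^2\ln(2/\delta')\rceil$ independent copies is within $\xi/2$ of that mean with probability at least $1-\delta'$.\qed

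\section{Proofs in Section~\ref{sec:hard}}\label{app:hard}

\subsection{Proof of Theorem~\ref{thm:dep}}
We use a fooling argument in the manner of Bakhvalov~\cite{Bak}. Let $R\ge2m$ be an integer and $h=1/(R+\frac12)$. For each vector $\bz$ of positive integers with sum $R$, the cube $Q_{\bz}=h(\bz+[0,1]^m)$ lies in $\Omega$. These $\binom{R-1}{m-1}$ cubes have disjoint interiors. Let $\chi$ equal $1$ on $(0,\frac12)$, $-1$ on $(\frac12,1)$, and $0$ elsewhere. Put $\chi_{\bz}(\by)=\prod_i\chi(y_i/h-z_i)$.

The satisfying set meets $Q_{\bz}$ in a corner simplex of side $h/2$, on which $\chi_{\bz}=1$ almost everywhere. So $\chi_{\bz}$ has integral $(h/2)^m/m!$ over the satisfying set. Its integral over a box is a product of one-dimensional integrals, and vanishes unless the box has a vertex in the interior of $Q_{\bz}$.

Consider a run on the uniform law with at most $2^{-m-1}\binom{R-1}{m-1}$ queries. Let $\mathcal Z$ index the cubes with no queried vertex in their interior. It contains at least half of the cubes. The density
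\[
f_{\mathcal Z}=1-\tfrac12\sum_{\bz\in\mathcal Z}\chi_{\bz}
\]
takes values in $[\frac12,\frac32]$ and gives the same answers to all these queries. Its satisfaction probability is smaller by at least
\[
\frac14\binom{R-1}{m-1}\frac{(h/2)^m}{m!}\ge\frac{c'}{R},
\]
where $c'>0$ depends only on $m$. Take $R=\lfloor c'/(2\epsilon)\rfloor$. If the run returns a bound within $\epsilon$ of the value for the uniform law, that bound is false for $f_{\mathcal Z}$.

Suppose that such runs have positive probability. There are finitely many sets $\mathcal Z$ and countably many sample counts, so some fixed $\mathcal Z$ and some fixed count occur with positive probability. As $f_{\mathcal Z}\ge\frac12$, the same coins and samples have positive probability under $f_{\mathcal Z}$. This contradicts soundness. Finally, $\binom{R-1}{m-1}$ has order $\epsilon^{-(m-1)}$.\qed

\subsection{Proof of Theorem~\ref{thm:clique}}
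We ask for a clique of size $n\ge2$ in a graph on $\{1,\dots,R\}$ with at least one edge. Put $Z=(R+1)^2$, $h=1/(4Z)$ and $D=[0,1]^n$. Define $T=n+\binom n2$ tests, each consisting of a linear form and a finite set:
\begin{align*}
\Lambda_i(\bx)&=x_i,&X_i&=\{a/(R+1):1\le a\le R\},\\
\Lambda_{ij}(\bx)&=x_i+x_j/(R+1),&X_{ij}&=\{((R+1)a+b)/Z:\{a,b\}\text{ is an edge}\}.
\end{align*}
Number the tests $e=1,\dots,T$, and let $\beta_e(t)=\max\{0,h-\operatorname{dist}(t,X_e)\}$. This function is $1$-Lipschitz and is supported in $(0,1)$. Let $y_e$ have distribution function $t+\beta_e(t)$ on $[0,1]$, so its density is at most $2$. Let $y'$ and $y''$ be uniform on $(0,1)$, and let all the variables be independent.

Split $(0,1)$ into $2T$ equal intervals. The constraint requires $y_e\le\Lambda_e(\bx)$ when $y'$ is in the $e$th interval, and $y''\ge\Lambda_e(\bx)$ when $y'$ is in the $(T+e)$th. For every real $t$ we have $\mathbb P(y_e\le t)+\mathbb P(y''\ge t)=1+\beta_e(t)$. Therefore
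\[
V(\bx)=\frac12+\frac1{2T}\sum_e\beta_e(\Lambda_e(\bx)).
\]
A clique $a_1,\dots,a_n$ gives $V=\frac12+\frac h2$ at $x_i=a_i/(R+1)$.

Conversely, suppose that all terms of the sum are positive at $\bx$. Then each $x_i$ is within $h$ of some $a_i/(R+1)$. So $\Lambda_{ij}(\bx)$ is within $2h$ of $((R+1)a_i+a_j)/Z$, and it is also within $h$ of a point of $X_{ij}$. Since $3h<1/Z$, these two points coincide, and $\{a_i,a_j\}$ is an edge. Hence $V^*\le\frac12+\frac h2-\frac h{2T}$ if there is no clique.

Accuracy $\epsilon=h/(5T)$ separates the two cases. The format depends only on $n$, we have $L=O(\log(nR))$, and box masses are computable in polynomial time. The assumed algorithm thus decides the instance in time $C'(n)R^{O(1)}$, with $C'$ computable and an absolute exponent.\qed

\end{document}
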